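# An efficiency bound for dynamic pricing: The exact regret constant of parametric and nonparametric demand models under vanishing demand shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a firm that prices $d$ products over a known horizon of $T$ periods and knows only that its mean demand function belongs to a given class. The optimal regret has order $\sqrt T$ for standard parametric and nonparametric classes alike, so the order cannot tell what a modeling assumption is worth. We study the leading constant. The class may be any $C^2$-compact class that is convex or smoothly parametric, provided that it leaves the demand level unknown and that each revenue function has a unique, interior, nondegenerate maximizer. For exponential-family demand with unobserved shocks of size $\delta_T$, where $T^{-1/2}\ll\delta_T\ll T^{-1/4}$, we prove that the minimax regret is $(\Gamma^*+o(1))\sqrt T$. Here $\Gamma^*$ is the supremum, over the class, of the value of an explicit convex program. Without shocks, the constant lies between $\Gamma^*/\sqrt2$ and $\Gamma^*$. For unrestricted nonparametric demand the program has value $d\sigma$, where $\sigma$ is the standard deviation of revenue at the optimal price. When the noise covariance is constant, linear demand has the same value and single-product exponential demand has a strictly smaller one. The program also measures the worth of information on cross-price effects.

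**KEYWORDS**

dynamic pricing and learning, Kiefer-Wolfowitz algorithm, minimax regret, optimal experimental design, semiparametric efficiency

## 1 | INTRODUCTION

A firm that learns demand by changing its prices must first decide how much to assume. It may adopt a linear or logit model, record only which products are substitutes, or assume nothing beyond smoothness. Each assumption carries a risk of misspecification, so the firm should know how much revenue the assumption saves when it is correct.

Growth rates do not settle this question. Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) show that regret of order $\sqrt T$ is unavoidable in parametric models. They and den Boer and Zwart (2014) give policies that attain or nearly attain this order. Besbes and Zeevi (2015) come within a logarithmic factor of it for one product without a correct model. Hong, Li, and Luo (2020) obtain $O(\sqrt T)$ regret for any number of products with smooth, strongly concave revenue, using the stochastic approximation algorithm of Kiefer and Wolfowitz (1952), abbreviated KW below. They conclude that nonparametric pricing need not be harder than parametric pricing. They then ask whether the effect of the dimension can be removed and how knowledge of substitution and complementarity should be used. Since the order in $T$ is already optimal, these are questions about the coefficient of $\sqrt T$.

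In this note we identify that coefficient for $C^2$-compact demand classes that are convex or smoothly parametric. We assume a known horizon, an unknown demand level, exponential-family noise, and a unique, interior, nondegenerate optimal price. Revenue need not be concave. To each demand function $\lambda$ we attach the value $\Gamma(\lambda)$ of a convex program. The program asks how far the optimal price can be moved by perturbations of $\lambda$ whose Fisher information at every price is at most twice the regret of that price. We obtain three results.

- One policy has regret at most $(\Gamma+o(1))\sqrt T$, with $\Gamma$ maximized over a shrinking neighborhood of the true demand function.
- No policy has a worst-case constant below $\Gamma(\lambda)/\sqrt2$ on any neighborhood of $\lambda$.
- If the demand level is subject to unobserved shocks of a size such as $T^{-1/3}$, the upper bound is unchanged and the lower bound rises to $\Gamma(\lambda)$. The constant is then exact.

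The shocks have a simple role. As a firm revises its estimate of the optimal price, its prices wander. In a perfectly stationary market it can learn from this wandering by comparing sales at distant dates, but this requires the demand level to be stable to within $T^{-1/2}$. The constant $\Gamma$ is the best guarantee that does not rely on such stability.

Our work draws on two streams of literature. The first concerns regret in learning and control. For smooth, strongly convex functions observed through noisy values, Agarwal, Dekel, and Xiao (2010) and Shamir (2013) establish the order $d\sqrt T$ up to constant and logarithmic factors. Graves and Lai (1997) characterize optimal constants by an information program when regret is logarithmic, and our program is a counterpart for the $\sqrt T$ regime. Wagenmaker, Simchowitz, and Jamieson (2021) design experiments for a downstream control task. Wang, Pasquini, Colin, and Hjalmarsson (2024) find that any exploration should take place at the start of a known horizon. Their analysis has one parameter, uses an approximation of regret, and assumes an efficient unbiased estimator. We know of no earlier matching constants for $\sqrt T$ pricing regret over a general family of demand classes.

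The second stream is statistical efficiency. Least favorable submodels and one-step corrections are standard in semiparametric theory (Bickel, Klaassen, Ritov, & Wellner, 1993). Our duality argument follows the ideas of Elfving (1952) and Donoho and Liu (1991). The use of randomization to cancel arbitrary disturbances is also known (Granichin, 2004). Lower bounds on regret from the van Trees inequality (Gill & Levit, 1995) appear in Keskin and Zeevi (2014) and Ziemann and Sandberg (2022). To reach the exact constant, we apply that argument along directions that depend on the observed data.

Section 2 defines the constant and analyzes the policy. Section 3 proves the lower bounds. Section 4 compares demand models, and Section 5 concludes. The Appendix contains some compactness arguments.

## 2 | THE REGRET CONSTANT AND A DESIGNED KW POLICY

Let $\Omega\subset[0,\infty)^d$ be a compact convex set of prices. For $h\in C^2=C^2(\Omega;\mathbb R^d)$, let $\nabla h$ be its Jacobian, $\|h\|$ its $C^2$ norm, and $\theta_h(p)=p^{\mathrm T}h(p)$. For a vector $x$, let $|x|$ be its Euclidean norm and $|x|_M^2=x^{\mathrm T}Mx$. Matrices carry the operator norm.

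The firm knows a class $\mathcal D\subset C^2$ that contains the mean demand function $\lambda$. In period $t$ it posts $p_t\in\Omega$ and observes a demand vector $D_t$. Given the past and $p_t$, this vector has law $P_y$, where
$$y=\lambda(p_t)+a_t,\qquad |a_t|\le\delta_T .$$
The law $P_y$ has mean $y$ and a known covariance matrix $V(y)$. The function $V$ is continuous and positive definite on an open set containing all values of all members of $\mathcal D$. The shocks $a=(a_t)$ are deterministic and unknown. Throughout we assume $\delta_T=o(T^{-1/4})$, which includes the stationary case $\delta_T=0$.

Let $\Delta_\lambda(p)=\max_\Omega\theta_\lambda-\theta_\lambda(p)$. A policy $\Psi$ may randomize and may depend on $T$. Its regret is
$$R(T,\Psi;\lambda,a)=\sum_{t=1}^T\mathrm E\,\Delta_\lambda(p_t).$$

**Assumption 1** The class $\mathcal D$ is compact in $C^2$. For each $\lambda\in\mathcal D$, the function $\theta_\lambda$ has a unique maximizer $p_\lambda$, which lies in $\mathrm{int}(\Omega)$, and $H_\lambda=-\nabla^2\theta_\lambda(p_\lambda)$ is positive definite.

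**Assumption 2** One of the following holds.

- (C) The class $\mathcal D$ is convex. In this case let $\mathcal H_\lambda=\mathrm{span}(\mathcal D-\mathcal D)$.
- (P) The class is $\{\lambda_\beta:\beta\in\mathcal B\}$, where $\mathcal B\subset\mathbb R^m$ is compact and convex with nonempty interior. The map $\beta\mapsto\lambda_\beta\in C^2$ is twice continuously differentiable near $\mathcal B$. On $\mathcal B$ it is injective and has an injective derivative $\partial\lambda_\beta$. In this case let $\mathcal H_{\lambda_\beta}$ be the range of $\partial\lambda_\beta$.

**Assumption 3** The demand level is unknown, that is, $\{h(p_\lambda):h\in\mathcal H_\lambda\}=\mathbb R^d$ for each $\lambda\in\mathcal D$.

Assumption 3 holds, for instance, when each product has its own unknown intercept. With $e_1,\ldots,e_d$ the coordinate vectors, define the *regret constant*
$$
\begin{aligned}
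\Gamma(\lambda)=\sup_{h_1,\ldots,h_d\in\mathcal H_\lambda}\quad&\sum_{k=1}^d p_\lambda^{\mathrm T}\,\nabla h_k(p_\lambda)\,H_\lambda^{-1/2}e_k\\
\text{subject to}\quad&\sum_{k=1}^d|h_k(p)|^2_{V(\lambda(p))^{-1}}\le2\Delta_\lambda(p)\quad\text{for all }p\in\Omega .
\end{aligned}\tag{1}
$$
We also write $V_\lambda=V(\lambda(p_\lambda))$ and $\sigma_\lambda^2=p_\lambda^{\mathrm T}V_\lambda p_\lambda$.

In this section $K$ denotes constants that depend only on $\Omega$, $\mathcal D$ and $V$, and it may change from line to line. The first lemma is proved in the Appendix.

**Lemma 1** *Under Assumptions 1–3 there are $r,\mu>0$ such that the following hold for all $\lambda,g\in\mathcal D$.*

*(a) The ball of radius $3r$ about $p_\lambda$ lies in $\Omega$, and $-\nabla^2\theta_\lambda\succeq\mu I$ on it. Moreover, $\mu|p-p_\lambda|^2\le2\Delta_\lambda(p)\le K|p-p_\lambda|^2$ on $\Omega$, and $|p_\lambda-p_g|\le K\|\lambda-g\|$.*

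*(b) There is a linear map $y\mapsto\ell_y$ from $\mathbb R^d$ to $\mathcal H_g$ with $\ell_y(p_g)=y$ and $\|\ell_y\|\le K|y|$.*

*(c) For each $\zeta>0$ there are a finite set $G\subset\Omega$ and $\tau>0$, independent of $\lambda$ and $g$, with the following property. If $\epsilon=\max_G|\lambda-g|\le\tau$, then $\|\lambda-g\|\le\zeta$ and $\inf_{h\in\mathcal H_g}\|\lambda-g-h\|\le K\epsilon^2$.*

> *Remark 1* One could measure regret against a firm that also knows the shocks. By Lemma 1(a), this changes the loss in period $t$ by at most $\delta_T|p_t-p_\lambda|+\delta_T^2/(2\mu)$. The total change is $o(\sqrt T+R)$, so none of our constants is affected.

**Lemma 2** *If $(h_k)$ is feasible in (1), then $h_k(p_\lambda)=0$, and the matrices $B_k=\nabla h_k(p_\lambda)$ satisfy*
$$\sum_kB_k^{\mathrm T}V_\lambda^{-1}B_k\preceq H_\lambda.\tag{2}$$
*Consequently, $0\le\Gamma(\lambda)\le\sigma_\lambda\min\{d,\ \dim\mathcal H_\lambda-d\}$.*

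*Proof* Expanding the constraint at $p_\lambda$ gives the first two claims. The objective is the trace of the matrix $M$ with columns $H_\lambda^{-1/2}B_k^{\mathrm T}p_\lambda$. By the Cauchy-Schwarz inequality and (2),
$$|M^{\mathrm T}x|^2=\sum_k\big(p_\lambda^{\mathrm T}B_kH_\lambda^{-1/2}x\big)^2\le\sigma_\lambda^2|x|^2 .$$
Hence $\operatorname{tr}M\le\sigma_\lambda\operatorname{rank}M$. The rank is at most $d$. It is also at most the dimension of $\{h\in\mathcal H_\lambda:h(p_\lambda)=0\}$, which is $\dim\mathcal H_\lambda-d$ by Assumption 3. ∎

The dual of (1) is a price experiment. Fix $g\in\mathcal D$, let $z=p_g$, and describe prices in polar coordinates by the compact set
$$\mathcal X=\{(s,u):s\ge0,\ |u|=1,\ z+su\in\Omega\}.$$
On $\mathcal X$ define
$$Qh(s,u)=\frac{h(z+su)-h(z)}s,\qquad q(s,u)=\frac{2\Delta_g(z+su)}{s^2},\qquad \widetilde V(s,u)=V(g(z+su)).$$
The first two extend continuously to $s=0$, with values $\nabla h(z)u$ and $u^{\mathrm T}H_gu$. Notice that $\mu\le q\le K$.

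**Lemma 3** *There are a finite measure $\nu$ on $\mathcal X$, a measurable function $A:\mathcal X\to\mathbb R^{d\times d}$ and a matrix $C$ such that*
$$H_g^{-1/2}\nabla\theta_h(z)=\int A\,Qh\,d\nu+Ch(z)\quad\text{for all }h\in\mathcal H_g,\tag{3}$$
$$\int q\,d\nu=\int\operatorname{tr}(A\widetilde VA^{\mathrm T})\,d\nu=\Gamma(g).\tag{4}$$
*Moreover, $\nu(\mathcal X)$, $\sup\|A\|$ and $\|C\|$ are at most $K$.*

*Proof* Consider tuples $(h_k)\in\mathcal H_g^d$ with all $h_k(z)=0$. The map
$$(h_k)\mapsto\big(q^{-1/2}\widetilde V^{-1/2}Qh_k\big)_{k\le d}$$
embeds them in $C(\mathcal X;\mathbb R^{d^2})$, normed by the supremum of the Euclidean norm. A tuple is feasible in (1) exactly when its image has norm at most one. The objective is therefore a linear functional of norm $\Gamma(g)$ on the image.

Extend this functional by the Hahn-Banach theorem. By the Riesz representation theorem, the extension is integration against $(U_1,\ldots,U_d)\,d\nu_0$, where $\sum_k|U_k|^2=1$ and $\nu_0$ is a nonnegative measure of mass $\Gamma(g)$. Let $d\nu=d\nu_0/q$, and let row $k$ of $A$ be $q^{1/2}U_k^{\mathrm T}\widetilde V^{-1/2}$. Then (4) holds, and so do the bounds on $\nu$ and $A$.

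Taking tuples with one nonzero entry shows that
$$\Lambda(h)=H_g^{-1/2}\nabla\theta_h(z)-\int A\,Qh\,d\nu$$
vanishes when $h\in\mathcal H_g$ and $h(z)=0$. Thus $\Lambda(h)=\Lambda(\ell_{h(z)})$ on $\mathcal H_g$. Setting $Cy=\Lambda(\ell_y)$ proves (3), and Lemma 1(b) bounds $C$. ∎

The policy uses KW iterations to approach the optimum, runs this experiment once, and then takes a Newton step. It has a small parameter $\eta>0$, from which we choose the other parameters as follows.

- Choose $\rho>0$ so that, for all $g\in\mathcal D$, the ellipsoid $\mathcal E_g=\{p:|p-p_g|_{H_g}\le\rho\}$ lies in $\Omega$ and $\|\nabla^2\theta_g+H_g\|\le\eta$ on it.
- Choose $\zeta\in(0,\eta^2]$ so that $\|\lambda-g\|\le\zeta$ implies $p_\lambda\in\mathcal E_g$, $|p_\lambda-p_g|\le r$, and $\|V(\lambda(p)+b)-V(g(p))\|\le\eta$ for all $p\in\Omega$ and $|b|\le\zeta$.
- Take $G$ from Lemma 1(c), and let $\mathcal D_T\subset\mathcal D$ be a finite $1/T$-net of $\mathcal D$.
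- Let $n=\lceil\eta T\rceil$ and $s_0=T^{-1/4}/\eta$, and write $\bar s=\max\{s,s_0\}$.

The first three choices are possible by compactness and Lemma 1(a).

---

**ALGORITHM 1** Designed KW pricing policy $\Psi^\eta$

**Step 1. Screening.** Post each price in $G$ for nine groups of $\lceil T^{2/5}\rceil$ periods. Let $\hat y(p)$ be the coordinatewise median of the nine average demands, and let
$$\mathcal S=\{g\in\mathcal D_T:\max\nolimits_G|g-\hat y|\le2T^{-1/7}\}.$$
If $\mathcal S$ is empty, post any price until the end.

**Step 2. KW iterations.** Let $x_1$ be the optimal price of some member of $\mathcal S$, and let $\Pi$ be the projection onto the ball of radius $r$ about $x_1$. Let $c_t=rd^{-1/2}t^{-1/4}$. For $t=1,\ldots,n$, draw $w_t$ uniformly from $\{-1,1\}^d$, post $x_t+c_tw_t$, observe the revenue $\Theta_t$, and set
$$x_{t+1}=\Pi\Big(x_t+\frac{\Theta_tw_t}{\mu tc_t}\Big).$$
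Choose $g\in\mathcal S$ to minimize $|p_g-x_{n+1}|$. Let $z=p_g$ and take $(\nu,A,C)$ from Lemma 3.

**Step 3. Designed experiment.** Post $z$ for $n$ periods, and let $\hat h$ be the average of $D_t-g(z)$. Define a measure $\pi$ on $\mathcal X$ by $d\pi=\sqrt T\,d\nu/(n\bar s^2)$. In each of $n$ further periods, independently do the following.

- With probability $\pi(\mathcal X)$, draw $(s,u)$ from $\pi/\pi(\mathcal X)$, post $z+\bar su$, and set $W_t=\bar sA(s,u)$.
- Otherwise, post $z$ and set $W_t=-(1-\pi(\mathcal X))^{-1}\int\bar sA\,d\pi$.

Summing over these $n$ periods, let
$$Y=T^{-1/2}\sum_tW_t\,(D_t-g(p_t))+C\hat h .$$

**Step 4. Updating.** Let $z'$ be the projection of $z+H_g^{-1/2}Y$ onto $\mathcal E_g$ in the norm $|\cdot|_{H_g}$. Post $z'$ until the end.

---

Notice that $\pi(\mathcal X)\le\eta\,\nu(\mathcal X)\le1/2$ for small $\eta$, and that all posted prices lie in $\Omega$ for large $T$. Step 2 is the one-measurement variant of KW due to Spall (1997). Let
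$$\Gamma_\eta(\lambda)=\sup\{\Gamma(g):g\in\mathcal D,\ \|g-\lambda\|\le\eta\}.$$

**Theorem 1** *Suppose that Assumptions 1–3 hold and $\delta_T=o(T^{-1/4})$. For each sufficiently small $\eta$ there is $T_0$ such that, for all $T\ge T_0$, all $\lambda\in\mathcal D$ and all shock sequences,*
$$R(T,\Psi^\eta;\lambda,a)\le\big(\Gamma_\eta(\lambda)+K\sqrt\eta\big)\sqrt T .$$

*Proof* The terms $O(\cdot)$ and $o(\cdot)$ below may depend on $\eta$, but they are uniform in $\lambda$ and $a$. The constants $K$ do not depend on $\eta$.

*Screening.* Step 1 costs $O(T^{2/5})$. By Chebyshev's inequality, one coordinate of a group average misses the corresponding coordinate of $\lambda(p)$ by more than $T^{-1/7}/\sqrt d$ with conditional probability $O(T^{-4/35})$. The median misses only if five groups do. Hence
$$\mathrm P\{\max\nolimits_G|\hat y-\lambda|>T^{-1/7}\}=O(T^{-4/7}).$$
This event contributes $O(T^{3/7})$ to the regret, and we now condition on any outcome of Step 1 outside it.

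The set $\mathcal S$ then contains a point within $1/T$ of $\lambda$. By Lemma 1(c), for large $T$ every $g\in\mathcal S$ satisfies
$$\|\lambda-g\|\le\zeta,\qquad\inf_{h\in\mathcal H_g}\|\lambda-g-h\|=O(T^{-2/7}).\tag{5}$$

*KW iterations.* The projection ball contains $p_\lambda$, and all prices in Step 2 are within $3r$ of $p_\lambda$. The vector $\Theta_tw_t/c_t$ has conditional mean within $Kc_t+\delta_T\le Kt^{-1/4}$ of $\nabla\theta_\lambda(x_t)$. Its second moment is at most $Kt^{1/2}$. Let $b_t=\mathrm E|x_t-p_\lambda|^2$. As in Hong et al. (2020), strong concavity on this ball gives
$$b_{t+1}\le\Big(1-\frac2t\Big)b_t+Kt^{-5/4}\sqrt{b_t}+Kt^{-3/2}\le\Big(1-\frac1t\Big)b_t+Kt^{-3/2}.$$
Multiplying by $t$ and summing yields $b_{t+1}\le Kt^{-1/2}$. The choice of $g$ gives $|z-p_\lambda|\le2|x_{n+1}-p_\lambda|+K/T$, so
$$\mathrm E|z-p_\lambda|^2\le K(\eta T)^{-1/2}.\tag{6}$$
The regret of Step 2 is at most $K\sum_{t\le n}(b_t+c_t^2)\le K\sqrt{\eta T}$.

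*Cost of the experiment.* Let $h=\lambda-g$. Because $\nabla\theta_g(z)=0$, we have $\nabla\theta_h(z)=\nabla\theta_\lambda(z)$. Taylor's expansion of $\theta_h$ gives
$$\Delta_\lambda(z+\bar su)\le\Delta_\lambda(z)+\tfrac12\bar s^2q(\bar s,u)+K\bar s|z-p_\lambda|+K\zeta\bar s^2 .$$
Since $s_0\to0$ and $\mathcal D$ is compact, replacing $\bar s$ by $s$ changes $q$ and $\widetilde V$ by $o(1)$. By (4) and (6), the regret of Step 3 is at most
$$2n\,\mathrm E\Delta_\lambda(z)+\sqrt T\Big(\frac{\Gamma_\eta(\lambda)}2+\frac{K\,\mathrm E|z-p_\lambda|}{s_0}+K\zeta+o(1)\Big)\le\Big(\frac{\Gamma_\eta(\lambda)}2+K\sqrt\eta+o(1)\Big)\sqrt T.\tag{7}$$

*Accuracy of the experiment.* Condition also on Step 2, and let $Y_0=Y-C\hat h$. The weights satisfy $\mathrm EW_t=0$, so the terms $h(z)+a_t$ cancel in expectation. Each summand of $Y_0$ therefore has the same conditional mean given the past, and
$$\mathrm EY_0=\int A(s,u)\,Qh(\bar s,u)\,d\nu .$$
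We have $|Qh(\bar s,u)-Qh(s,u)|\le K\zeta s_0\le K\eta T^{-1/4}$. Both sides of (3) are linear in $h$ and bounded by $K\|h\|$. By (5), our $h$ thus satisfies (3) up to an error $O(T^{-2/7})$. It follows that
$$\big|\mathrm EY_0+Ch(z)-H_g^{-1/2}\nabla\theta_\lambda(z)\big|\le(K\eta+o(1))T^{-1/4}.$$

The summands of $Y_0$ are uncorrelated, and the conditional second moment matrix of $D_t-g(p_t)$ is at most $V(g(p_t))+K\eta I$. Therefore,
$$
\begin{aligned}
\mathrm E|Y_0-\mathrm EY_0|^2&\le\frac nT\int\bar s^2\operatorname{tr}\big(A(\widetilde V(\bar s,u)+K\eta I)A^{\mathrm T}\big)\,d\pi+\frac{Kn}T\Big\|\int\bar sA\,d\pi\Big\|^2\\
&\le(\Gamma(g)+K\eta+o(1))\,T^{-1/2}.
\end{aligned}
$$
The last step uses (4) and the inequality $\|\int\bar sA\,d\pi\|^2\le\pi(\mathcal X)\int\bar s^2\|A\|^2d\pi$. Also, $\mathrm E|\hat h-h(z)|^2\le K/n+\delta_T^2=o(T^{-1/2})$. Combining these bounds,
$$\mathrm E\big|Y-H_g^{-1/2}\nabla\theta_\lambda(z)\big|^2\le(\Gamma_\eta(\lambda)+K\eta+o(1))\,T^{-1/2}.\tag{8}$$

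*Updating.* The ellipsoid $\mathcal E_g$ contains $z$, $z'$ and $p_\lambda$, and $\|\nabla^2\theta_\lambda+H_g\|\le K\eta$ on it. Hence $2\Delta_\lambda(z')\le(1+K\eta)|z'-p_\lambda|_{H_g}^2$. Since the projection is nonexpansive,
$$|z'-p_\lambda|_{H_g}\le\big|Y-H_g^{-1/2}\nabla\theta_\lambda(z)\big|+K\eta|z-p_\lambda| .$$
By (6) and (8), Step 4 costs at most $(\Gamma_\eta(\lambda)/2+K\sqrt\eta+o(1))\sqrt T$. Adding (7) and the costs of Steps 1 and 2 proves the theorem. ∎

## 3 | LOWER BOUNDS AND THE EXACT MINIMAX REGRET

Theorem 1 uses only two moments of demand. For a matching lower bound, the shape of the demand distribution must carry no additional information.

**Assumption 4** The laws $P_y$ have positive densities $f_y$ with respect to a fixed measure, and $\nabla_y\log f_y(x)=V(y)^{-1}(x-y)$.

This describes a natural exponential family indexed by its mean. It covers normal demand with a fixed covariance matrix, independent Poisson demands, and one customer per period who buys at most one product.

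**Theorem 2** *Suppose that Assumptions 1–4 hold and $\delta_T=o(T^{-1/4})$. Let $\mathcal U$ be any neighborhood in $\mathcal D$ of any $\lambda^\circ\in\mathcal D$. Then*
$$\liminf_{T\to\infty}\ \inf_\Psi\ \sup_{\lambda\in\mathcal U,\ a}\frac{R(T,\Psi;\lambda,a)}{\sqrt T}\ \ge\ \frac{\Gamma(\lambda^\circ)}{\sqrt2}.$$
*If also $\delta_T\sqrt T\to\infty$, the right-hand side may be replaced by $\Gamma(\lambda^\circ)$.*

*Proof* Write $p^\circ=p_{\lambda^\circ}$ and $H=H_{\lambda^\circ}$. Let $(h_k)$ be feasible in (1) at $\lambda^\circ$, with objective value $\gamma>0$. It suffices to prove both bounds with $\gamma$ in place of $\Gamma(\lambda^\circ)$.

*A finite-dimensional submodel.* We construct a twice continuously differentiable family $\lambda_v\in C^2$, for $v$ near $0\in\mathbb R^m$, with $\lambda_0=\lambda^\circ$. In case (P), translate the parameter. In case (C), let
$$\lambda_v=\lambda^\circ+\sum_{j=1}^mv_j(g_j-\lambda^\circ).$$
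Here $g_j\in\mathcal D$ are chosen so that the span of the $g_j-\lambda^\circ$ contains all $h_k$, together with $d$ functions whose values at $p^\circ$ are linearly independent. In both cases, $\{v:\lambda_v\in\mathcal U\}$ has interior points arbitrarily close to $0$.

For small $v$, the maximizer $p_v$ of $\theta_{\lambda_v}$ is unique, and it is continuously differentiable in $v$ by the implicit function theorem. The linear map $\xi\mapsto(\partial\lambda_v\,\xi)(p_v)$ is onto $\mathbb R^d$ and is continuously differentiable in $v$. Write $h_k=\partial\lambda_0\,\xi_k$, and let $\xi_k(v)$ be the orthogonal projection of $\xi_k$ onto the kernel of this map. Then $\xi_k(v)$ is continuously differentiable. The functions $h_k^v=\partial\lambda_v\,\xi_k(v)$ satisfy $h_k^v(p_v)=0$, and $h_k^v\to h_k$ in $C^2$ as $v\to0$.

Differentiating the first-order condition shows that the derivative of $p_v$ along $\xi_k(v)$ is $H_{\lambda_v}^{-1}\nabla h_k^v(p_v)^{\mathrm T}p_v$. With $\psi(v)=H^{1/2}p_v$, it follows that $\sum_k\xi_k(v)^{\mathrm T}\nabla\psi_k(v)\to\gamma$ as $v\to0$.

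Fix $\eta\in(0,1/2)$. For a radius $r_0>0$, define
$$(\tilde p,\ \phi(p))=\begin{cases}(p,\ 0),&|p-p^\circ|\le r_0,\\ (p^\circ,\ 2\Delta_{\lambda^\circ}(p)),&|p-p^\circ|>r_0.\end{cases}$$
First take $r_0$ small, and then take $|v|$, $|b|$ and $|x-p^\circ|$ sufficiently small. For all $p\in\Omega$ we then have
$$\sum_k|h_k^v(p)-h_k^v(x)|^2_{V(\lambda_v(p)+b)^{-1}}\le(1+\eta)\big(|\tilde p-x|_H^2+\phi(p)\big),\tag{9}$$
$$2\Delta_{\lambda_v}(p)\ge(1-\eta)\big(|\tilde p-p_v|_H^2+\phi(p)\big),\tag{10}$$
$$\sum_k\xi_k(v)^{\mathrm T}\nabla\psi_k(v)\ge(1-\eta)\gamma.\tag{11}$$
Indeed, for $|p-p^\circ|\le r_0$, inequalities (9) and (10) follow from Taylor's expansion and (2). For the other prices they follow from uniform convergence, the constraint in (1), and $\phi\ge\mu r_0^2$.

Give $v$ a prior density $\varpi$ supported where (9)–(11) hold and $\lambda_v\in\mathcal U$. Make the support small enough that (9) applies to every $x$ in the convex hull of the possible values of $p_v$. Take $\varpi$ to be the square of a smooth compactly supported function, so that its Fisher information is finite. This prior does not depend on $T$.

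Fix a policy. Let $\mathcal F_t$ be generated by its random seed and the first $t$ demands, and define
$$m_t=\mathrm E[p_v\mid\mathcal F_t],\qquad P_t=\mathrm E|m_t-p_v|_H^2,\qquad L_t=\mathrm E\big[|\tilde p_t-p_v|_H^2+\phi(p_t)\big].$$
The sequence $P_t$ is nonincreasing, and $L_t\ge P_{t-1}$. By (10), the Bayes regret is at least $(1-\eta)L/2$, where $L=\sum_{t\le T}L_t$. The worst-case regret is at least the Bayes regret.

*The bound without shocks.* Set $a=0$. Let $F$ be the joint density of $v$ and the first $t$ demands, given the seed. Define
$$Z_k=\frac{\operatorname{div}_v(\xi_kF)}F=\frac{\operatorname{div}_v(\xi_k\varpi)}\varpi+\sum_{i\le t}(D_i-y_i)^{\mathrm T}V(y_i)^{-1}h_k^v(p_i),$$
where $y_i$ is the conditional mean of $D_i$. Integration by parts in $v$, with the data held fixed, gives
$$\mathrm E\sum_k\xi_k^{\mathrm T}\nabla\psi_k=\mathrm E\big[(H^{1/2}m_t-\psi)^{\mathrm T}Z\big]\le\sqrt{P_t\;\mathrm E|Z|^2}.\tag{12}$$
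Given $v$, the sum in $Z_k$ is a martingale. Applying (9) with $x=p_v$ yields $\mathrm E|Z|^2\le(1+\eta)S_t$. Here $S_t=I_0+\sum_{i\le t}L_i$, and $I_0<\infty$ is the contribution of the prior.

Let $\gamma'=(1-\eta)\gamma/\sqrt{1+\eta}$. By (11) and (12), $L_{t+1}S_t\ge P_tS_t\ge\gamma'^2$. Thus $S_{t+1}^2\ge S_t^2+2\gamma'^2$, and $L\ge\gamma'\sqrt{2T}-I_0$. Letting $T\to\infty$ and then $\eta\to0$ proves the first bound.

*The bound with shocks.* Fix an integer $N$. Choose times $\lceil\eta T\rceil=t_0<t_1<\cdots<t_N=T$ with gaps at most $2T/N$. Set $a_t=0$ for $t\le t_0$, and set $a_t=\alpha_j$ on the block $t_{j-1}<t\le t_j$. The vectors $\alpha_j/\delta_T$ are independent of each other and of $v$. They have a fixed smooth density with finite Fisher information, supported in the unit ball. Let $\varpi_T$ denote the density of $\alpha_j$.

We repeat the integration by parts at time $T$, now in the variables $(v,\alpha_1,\ldots,\alpha_N)$ and along the vector fields
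$$\big(\xi_k(v),\ -h_k^v(m_{t_0}),\ \ldots,\ -h_k^v(m_{t_{N-1}})\big).$$
These fields depend on the data, which is permitted because the data are held fixed during the integration. Along them, mean demand in block $j$ stays unchanged at the estimate $m_{t_{j-1}}$. Since $\psi$ depends only on $v$, the left-hand side of (12) is the same as before. Now $Z=Z^{(1)}+Z^{(2)}+Z^{(3)}$, where
$$Z_k^{(1)}=\frac{\operatorname{div}_v(\xi_k\varpi)}\varpi,\qquad Z_k^{(2)}=-\sum_jh_k^v(m_{t_{j-1}})^{\mathrm T}\nabla\log\varpi_T(\alpha_j),$$
$$Z_k^{(3)}=\sum_{t\le T}(D_t-y_t)^{\mathrm T}V(y_t)^{-1}\big(h_k^v(p_t)-h_k^v(\bar m_t)\big).$$
Here $\bar m_t=p_v$ for $t\le t_0$, and $\bar m_t=m_{t_{j-1}}$ in block $j$.

We may assume $L\le2\gamma\sqrt T$, since otherwise the bound we seek already holds. Then
$$P_T\le P_{t_0}\le\frac L{t_0}\le\frac{2\gamma}{\eta\sqrt T}.\tag{13}$$
We have $\mathrm E|Z^{(1)}|^2=I_0$. The shock $\alpha_j$ is independent of $(v,m_{t_{j-1}})$, and $|h_k^v(x)|=O(|x-p_v|)$. Hence
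$$\mathrm E|Z^{(2)}|^2=O(P_{t_0}/\delta_T^2)=o(\sqrt T),$$
because $\delta_T\sqrt T\to\infty$.

To bound $Z^{(3)}$, let
$$U=\sum_{t\le t_0}L_t+\sum_{t>t_0}\mathrm E\big[|\tilde p_t-m_{t-1}|_H^2+\phi(p_t)\big].$$
Since $p_t$ is $\mathcal F_{t-1}$-measurable,
$$L=U+\sum_{t>t_0}P_{t-1}\ge U+(T-t_0)P_T\ge2\sqrt{(T-t_0)UP_T}.\tag{14}$$
Since $m_t$ is a martingale,
$$\sum_{t>t_0}\mathrm E|m_{t-1}-\bar m_t|_H^2\le\frac{2T}N\sum_j(P_{t_{j-1}}-P_{t_j})\le\frac{2T}NP_{t_0}.$$
Given $v$ and the shocks, the summands of $Z^{(3)}$ are martingale differences. By (9) and Minkowski's inequality,
$$\sqrt{\mathrm E|Z^{(3)}|^2}\le\sqrt{1+\eta}\,\Big(\sqrt U+\sqrt{2TP_{t_0}/N}\Big).$$
Substituting the three bounds into (12), and using (11) and (13), we obtain
$$\gamma'\le\sqrt{UP_T}+\frac{3\gamma}{\eta\sqrt N}+o(1),$$
uniformly over policies. For large $N$, inequality (14) then shows that the Bayes regret is at least
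$$\Big[(1-\eta)^{3/2}\Big(\gamma'-\frac{3\gamma}{\eta\sqrt N}\Big)-o(1)\Big]\sqrt T .$$
Letting $T\to\infty$, $N\to\infty$ and $\eta\to0$, in this order, completes the proof. ∎

Let $R^*(T)=\inf_\Psi\sup_{\lambda\in\mathcal D,\,a}R(T,\Psi;\lambda,a)$ and $\Gamma^*=\sup_{\lambda\in\mathcal D}\Gamma(\lambda)$. Let $\overline\Gamma(\lambda)=\lim_{\eta\to0}\Gamma_\eta(\lambda)$. Our main result combines Theorems 1 and 2.

**Theorem 3** *Suppose that Assumptions 1–4 hold and $\delta_T=o(T^{-1/4})$. Then every limit point of $R^*(T)/\sqrt T$ lies in $[\Gamma^*/\sqrt2,\ \Gamma^*]$. If also $\delta_T\sqrt T\to\infty$, then*
$$\lim_{T\to\infty}\frac{R^*(T)}{\sqrt T}=\Gamma^* .$$
*In that case there is a policy $\Psi^*$ such that, for every $\lambda^\circ\in\mathcal D$,*
$$\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \sup_{\lambda\in\mathcal D:\,\|\lambda-\lambda^\circ\|<\epsilon,\ a}\frac{R(T,\Psi^*;\lambda,a)}{\sqrt T}=\overline\Gamma(\lambda^\circ),$$
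*and no policy has a smaller value at any $\lambda^\circ$.*

*Proof* Let $\Psi^*$ use $\Psi^{\eta_T}$, where $\eta_T\to0$ slowly enough that Theorem 1 applies for all large $T$. This gives the upper bounds. For the lower bounds, apply Theorem 2 at every point of $\mathcal D$, or at every point of the open $\epsilon$-ball about $\lambda^\circ$, and take the supremum. ∎

> *Remark 2* In case (P), the feasible sets of (1) are uniformly bounded in the parameter space, and limits of feasible solutions are feasible. Hence $\Gamma$ is upper semicontinuous and $\overline\Gamma=\Gamma$. The same argument applies whenever $\Gamma$ equals the finite-dimensional program (15) below throughout $\mathcal D$.

## 4 | COMPARISONS OF DEMAND MODELS

In this section all classes satisfy Assumption 1. We fix $\lambda$ and write $p^*,H,V,\sigma$ for $p_\lambda,H_\lambda,V_\lambda,\sigma_\lambda$.

Let $\mathcal L$ be a linear space of $d\times d$ matrices. We say that a convex class *has structure $\mathcal L$* if every $h\in\mathcal H_\lambda$ has its Jacobian in $\mathcal L$ at all prices, and $\mathcal H_\lambda$ contains all affine functions with this property. We call the class *nonparametric* if $\mathcal H_\lambda$ contains all smooth functions with this property. An example is the set of functions $\lambda^\circ+h$, where $\nabla h\in\mathcal L$ everywhere and both $\|h\|$ and the Lipschitz constant of $\nabla^2h$ are at most a small number.

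Define the semidefinite program
$$\Gamma_{\mathcal L}=\max\Big\{\sum_kp^{*\mathrm T}B_kH^{-1/2}e_k:\ B_k\in\mathcal L,\ \sum_kB_k^{\mathrm T}V^{-1}B_k\preceq H\Big\}.\tag{15}$$

**Theorem 4** *If $\mathcal D$ has structure $\mathcal L$, then $\Gamma(\lambda)\le\Gamma_{\mathcal L}$. Equality holds in each of the following cases.*

*(a) The function $\lambda$ is affine and the noise covariance is constant.*

*(b) The class is nonparametric, and $\mathcal L$ consists of all matrices, of all matrices with a prescribed set of zero entries, or of all symmetric matrices.*

*Proof* The inequality follows from Lemma 2. Let $(B_k)$ solve (15), and write $x=p-p^*$. In case (a), $2\Delta_\lambda(p)=|x|_H^2$, so $h_k(p)=B_kx$ is feasible in (1).

In case (b), let $\chi(s)=(1+s^2/\rho^2)^{-\epsilon}$ for $\rho,\epsilon>0$. Notice that $0<\chi\le1$ and $|s\chi'(s)|\le2\epsilon$. For a zero pattern, including the empty one, and for symmetric matrices, respectively, take
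$$h_k(p)=B_k\big(\chi(x_j)x_j\big)_{j\le d}\qquad\text{and}\qquad h_k(p)=\nabla\big[\tfrac12\chi(|x|)\,x^{\mathrm T}B_kx\big].$$
These functions lie in $\mathcal H_\lambda$ and have Jacobian $B_k$ at $p^*$. They satisfy
$$|h_k(p)-\chi(|x|)B_kx|\le K\epsilon|x|,$$
with $K$ independent of $\rho$ and $\epsilon$. For the first choice, this follows from $|\chi(x_j)-\chi(|x|)|\le2\epsilon\log(|x|/|x_j|)$.

In a neighborhood of $p^*$ that does not depend on $\rho$, we have $\sum_k|B_kx|^2_{V(\lambda(p))^{-1}}\le2(1+\epsilon)\Delta_\lambda(p)$. Outside this neighborhood, $\chi(|x|)\to0$ uniformly as $\rho\to0$. By Lemma 1(a), the functions $h_k/(1+K\epsilon)$ are therefore feasible for small $\rho$. Letting $\epsilon\to0$ proves the claim. ∎

### 4.1 | Unrestricted demand and linear demand

When $\mathcal L$ contains all matrices, the choice $B_k=Vp^*e_k^{\mathrm T}H^{1/2}/\sigma$ is feasible in (15) and has value $d\sigma$. The proof of Lemma 2 shows that this is the maximum. Thus, for an unrestricted nonparametric class,
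$$\Gamma(\lambda)=d\,\sigma_\lambda\qquad\text{at every }\lambda .$$
This constant does not involve the curvature of the revenue function.

By Theorem 4(a), the linear model with unrestricted slopes and constant noise covariance has the same constant. In the exact regime of Theorem 3, a firm facing linear demand therefore gains nothing to first order from being told that demand is linear. This strengthens the comparison of Hong et al. (2020) from the growth rate to the leading constant.

Theorem 2 also addresses their question about the dimension. Even in a stationary market, and even though the whole demand vector is observed, no policy can remove the factor $d$ for these classes.

### 4.2 | Nonlinear parametric demand

Let $d=1$ and consider a two-parameter model satisfying (P) and Assumption 3. Up to scale, there is one nonzero $h\in\mathcal H_\lambda$ with $h(p^*)=0$. Hence
$$\Gamma(\lambda)=\frac{p^*|h'(p^*)|}{\sqrt H}\ \inf_{p:\,h(p)\ne0}\frac{\sqrt{2\Delta_\lambda(p)V(\lambda(p))}}{|h(p)|}.$$

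Take $\lambda(p)=e^{\alpha-\beta p}$ on $\Omega=[l,u]$, with constant noise variance. Then $p^*=1/\beta$, $H=\beta\lambda(p^*)$ and $h(p)=\lambda(p)(p-p^*)$. With $x=\beta p-1$, the formula becomes $\Gamma(\lambda)=\sigma\inf_x\sqrt{\varphi(x)}$, where
$$\varphi(x)=\frac{2e^x(e^x-1-x)}{x^2}=2e^x\int_0^1(1-s)e^{sx}\,ds .$$
The function $\varphi$ is strictly increasing and $\varphi(0)=1$. Therefore,
$$\Gamma(\lambda)=\sigma\sqrt{\varphi(\beta l-1)}<\sigma .$$
For $l=p^*/2$ this is about $0.72\sigma$. The exponential model thus has a strictly smaller constant than the nonparametric model. The constraint binds at the lowest permitted price, which supplies the most information per unit of regret.

With many products the difference can be much larger. A multinomial logit model with $d$ intercepts and one price coefficient has $\Gamma(\lambda)\le\sigma$ by Lemma 2, compared with $d\sigma$ without the model.

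### 4.3 | Information on substitution and complementarity

We first consider inequality restrictions. Let $\mathcal D$ be convex, and let $\mathcal C\subset C^2$ be a closed convex set whose interior contains some $g\in\mathcal D$. For each $\lambda\in\mathcal D$, the function $g+t(\lambda-g)$ lies in $\mathcal D\cap\mathcal C$ for small $t>0$. The classes $\mathcal D$ and $\mathcal D\cap\mathcal C$ therefore have the same space $\mathcal H_\lambda$, and so the same $\Gamma(\lambda)$ at every remaining $\lambda$.

This argument covers the signs of cross-price effects, monotonicity of demand and concavity of revenue, provided that some member of the class satisfies the restrictions strictly. Under this condition, knowing which products are substitutes and which are complements excludes some demand functions, but it does not lower the constant of any that remain.

Equality restrictions can lower the constant. We solve (15) in two cases.

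*A known pattern of cross-price effects.* Suppose that price $k$ affects only the products in a set $N_k$ containing $k$, and that $H$ and $V$ are diagonal. Then
$$\Gamma_{\mathcal L}=\sum_{k=1}^d\sigma_k,\qquad\sigma_k^2=\sum_{i\in N_k}(p_i^*)^2V_{ii}.$$
Indeed, entry $(k,k)$ of the constraint gives $|B_ke_k|^2_{V^{-1}}\le H_{kk}$, so term $k$ of the objective is at most $\sigma_k$. Equality holds when the only nonzero entries of $B_k$ are $(B_k)_{ik}=\sqrt{H_{kk}}\,V_{ii}p_i^*/\sigma_k$ for $i\in N_k$.

*Symmetric cross-price effects.* Suppose that $H$ and $V$ are multiples of the identity. Then $\Gamma_{\mathcal L}=\sqrt d\,\sigma$. To see this, scale to $H=V=I$. By symmetry, the objective is
$$\sum_ke_k^{\mathrm T}B_kp^*\le\sqrt d\,\Big(\sum_k|B_kp^*|^2\Big)^{1/2}\le\sqrt d\,|p^*| .$$
With $w=p^*/|p^*|$, the matrices $B_k=(we_k^{\mathrm T}+e_kw^{\mathrm T}-w_kww^{\mathrm T})/\sqrt d$ attain this value. They are feasible because $\sum_kB_k^{\mathrm T}B_k=ww^{\mathrm T}+(I-ww^{\mathrm T})/d$.

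The number of unknown slopes is thus a poor measure of difficulty. The symmetric matrices have dimension $d(d+1)/2$ and give $\sqrt d\,\sigma$ in this example. The span of the $d$ matrices used in Section 4.1 already gives $d\sigma$.

## 5 | CONCLUSIONS

Under Assumptions 1–4 and with a known horizon, one convex program governs the $\sqrt T$ term of the regret for both parametric and nonparametric multi-product pricing. It gives the exact minimax constant when the demand level is subject to shocks of size between $T^{-1/2}$ and $T^{-1/4}$, and it gives the constant within a factor $\sqrt2$ in a perfectly stationary market. Its dual specifies the price experiment that the firm should run.

Several questions remain open. First, we have not determined the exact constant in the perfectly stationary market. Second, our results are asymptotic, and Algorithm 1 uses a net of the demand class, so we make no claim about its running time or its performance over short horizons. Third, Assumption 2 excludes classes with singular points, such as those with an unknown sparsity pattern, where a single tangent space no longer describes the nearby alternatives.

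## REFERENCES

Agarwal, A., Dekel, O., & Xiao, L. (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*, 28–40.

Besbes, O., & Zeevi, A. (2015). On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Science*, *61*, 723–739.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., & Wellner, J. A. (1993). *Efficient and adaptive estimation for semiparametric models*. Baltimore: Johns Hopkins University Press.

Broder, J., & Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, *60*, 965–980.

den Boer, A. V., & Zwart, B. (2014). Simultaneously learning and optimizing using controlled variance pricing. *Management Science*, *60*, 770–783.

Donoho, D. L., & Liu, R. C. (1991). Geometrizing rates of convergence, III. *Annals of Statistics*, *19*, 668–701.

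Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, *23*, 255–262.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér-Rao bound. *Bernoulli*, *1*, 59–79.

Granichin, O. (2004). Linear regression and filtering under nonstandard assumptions (arbitrary noise). *IEEE Transactions on Automatic Control*, *49*(10).

Graves, T. L., & Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, *35*, 715–743.

Hong, L. J., Li, C., & Luo, J. (2020). Technical note: Finite-time regret analysis of Kiefer-Wolfowitz stochastic approximation algorithm and nonparametric multi-product dynamic pricing with unknown demand. *Naval Research Logistics*. https://doi.org/10.1002/nav.21902

Keskin, N. B., & Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, *62*, 1142–1167.

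Kiefer, J., & Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. *Annals of Mathematical Statistics*, *23*, 462–466.

Shamir, O. (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 3–24.

Spall, J. C. (1997). A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, *33*, 109–112.

Wagenmaker, A., Simchowitz, M., & Jamieson, K. (2021). Task-optimal exploration in linear dynamical systems. *ICML*.

Wang, Y., Pasquini, M., Colin, K., & Hjalmarsson, H. (2024). Regret minimization in scalar, static, non-linear optimization problems. arXiv:2403.15344.

Ziemann, I., & Sandberg, H. (2022). Regret lower bounds for learning linear quadratic Gaussian systems. arXiv preprint.

## APPENDIX: PROOF OF LEMMA 1

(a) Uniqueness of the maximizer makes $\lambda\mapsto p_\lambda$ continuous, and hence $\lambda\mapsto H_\lambda$ is continuous too. By compactness, the points $p_\lambda$ stay away from the boundary of $\Omega$, the matrices $H_\lambda$ are uniformly positive definite, and the Hessians $\nabla^2\theta_\lambda$ are bounded and equicontinuous. This gives $r$, $\mu$, the upper bound on $\Delta_\lambda$, and the lower bound on the ball.

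The function $(\lambda,p)\mapsto\Delta_\lambda(p)$ is continuous and positive on the compact set where $|p-p_\lambda|\ge r$. After decreasing $\mu$, the lower bound therefore holds on all of $\Omega$. Finally,
$$\mu|p_\lambda-p_g|^2\le\Delta_\lambda(p_g)+\Delta_g(p_\lambda)=\theta_{\lambda-g}(p_\lambda)-\theta_{\lambda-g}(p_g)\le K\|\lambda-g\|\,|p_\lambda-p_g| .$$

(b) In case (C), Assumption 3 gives, for each $g$, a set of $d$ members of $\mathrm{span}(\mathcal D-\mathcal D)$ whose values at $p_g$ form an invertible matrix. The inverse stays bounded at prices near $p_g$, and finitely many such neighborhoods cover $\{p_g:g\in\mathcal D\}$.

In case (P), the map $\xi\mapsto(\partial\lambda_\beta\,\xi)(p_{\lambda_\beta})$ is onto $\mathbb R^d$ and depends continuously on $\beta$. Its pseudoinverse is therefore bounded on $\mathcal B$.

(c) A compact set of continuous functions that does not contain $0$ is equicontinuous and bounded away from $0$ in the supremum norm. On a sufficiently fine finite grid, the maximum norms of its members are thus bounded below by a positive constant. Applying this fact to $\{\lambda-g:\lambda,g\in\mathcal D,\ \|\lambda-g\|\ge\zeta\}$ proves the first claim.

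The second claim is immediate in case (C), where $\lambda-g\in\mathcal H_g$. In case (P), apply the same fact to the functions
$$\int_0^1\partial\lambda_{\beta'+s(\beta-\beta')}\,\xi\,ds,\qquad\beta,\beta'\in\mathcal B,\quad|\xi|=1,\quad\beta-\beta'=|\beta-\beta'|\,\xi .$$
They form a compact set. Each equals $(\lambda_\beta-\lambda_{\beta'})/|\beta-\beta'|$ or $\partial\lambda_\beta\,\xi$, so none is zero. After enlarging $G$, we obtain $|\beta-\beta'|\le K\max_G|\lambda_\beta-\lambda_{\beta'}|$. Taylor's expansion gives
$$\|\lambda_\beta-\lambda_{\beta'}-\partial\lambda_{\beta'}(\beta-\beta')\|\le K|\beta-\beta'|^2,$$
which proves the second claim. ∎
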